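# Scaling Laws for Going Back to the Source in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge pretraining followed by ridge fine-tuning can match the minimax rate of joint training when the two covariances have power-law spectra with identically ordered eigenvectors. We keep the spectra and the joint rate, drop the ordering, and ask how often the model must go back to the source data. For commuting covariances, we find the exact worst-case exponent with $p$ returns. Its distance from the joint exponent is of order $1/p$. Alternating ridge regression with geometrically increasing penalties attains it, and no rotation-equivariant procedure that streams the data through one weight vector does better. Hence $\Theta(\log n/\log\log n)$ returns are necessary and sufficient to match joint training up to logarithms. If earlier checkpoints may be stored, this number drops to $\Theta(\log\log n)$. For non-commuting covariances, $n^{o(1)}$ returns may fail to improve the target-only exponent at all.

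## 1 INTRODUCTION

In transfer learning, a model usually travels from the source to the target once. Shabanzadeh, Wu and Mondelli (2026) identify a setting where this loses nothing in the scaling law. They fit ridge regression to source data and then fit target data with a ridge penalty centered at the source estimator. Whenever combining the datasets improves the minimax exponent of their power-law model, the deterministic equivalent of this procedure attains the improved exponent.

In that model, the $k$-th source eigenvector is also the $k$-th target eigenvector. The target is then more informative on an initial segment of coordinates and the source on the rest, so one fine-tuning penalty can separate the two groups. With another ordering the groups interlace, although the two datasets together may be just as informative. One can then send the fine-tuned model back to the source and fine-tune again. *What does each such return contribute to the scaling exponent?*

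Let $n^{-\Gamma_{\rm tr}}$ and $n^{-\Gamma_{\rm TL}}$ be the target-only and joint rates, and let the target eigenvalues decay as $k^{-b}$. Our contributions are the following.

- **An exact scaling law in the number of returns.** For commuting covariances, the optimal worst-case exponent of a streaming procedure with $p$ returns is
$$
\Gamma_p=\Gamma_{\rm TL}-\kappa_p(\Gamma_{\rm TL}-\Gamma_{\rm tr}),\qquad \kappa_p=\frac{b}{b+2p\,\Gamma_{\rm tr}}. \tag{1}
$$
The upper bound concerns the expected risk of alternating ridge regression (Theorem 1). The lower bound covers all rotation-equivariant updates, including nonlinear ones (Theorem 2).

- **An exponential speed-up from stored checkpoints.** With memory, the distance from $\Gamma_{\rm TL}$ lies between constant multiples of $3^{-p}$ and $2^{-p}$, although each trip still carries only one vector (Theorem 3).

- **A polynomial barrier without commutativity.** A rotation of the source covariance can preserve the joint rate while forcing risk at least of order $(p+1)^{-3}n^{-\Gamma_{\rm tr}}$, even with memory (Theorem 4).

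## 2 RELATED WORK

**Empirical works.** The penalty centered at pretrained weights is the L2-SP method of Li et al. (2018). Kotha and Liang (2026) find that replaying pretraining data during fine-tuning improves performance on the target itself. Baek et al. (2026) study the use of target data during pretraining. Both motivate schedules that visit a dataset more than once.

**Theoretical works.** Wu et al. (2026) characterize the joint minimax risk that serves as our benchmark. Wu et al. (2022) and Shabanzadeh et al. (2026) analyze particular procedures with $p=0$. Zhao et al. (2024) and Li et al. (2025) give examples where two-task ridge regression falls short of joint training, and they repair it with matrix-valued penalties. Levinstein et al. (2025) prove optimal rates for increasing scalar penalties on realizable tasks in random order. These works do not determine the statistical exponent as a function of the number of returns.

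Our proofs borrow several classical ideas. Alternating resolvents with a range of shifts, and the role of commutativity, come from alternating direction methods (Peaceman and Rachford, 1955; Birkhoff and Varga, 1959). Rotation invariance was used for learning lower bounds by Ng (2004). The rank method and bitwise comparison come from communication complexity (Mehlhorn and Schmidt, 1982). Polynomial lower bounds on rounds are known for distributed optimization (Arjevani and Shamir, 2015), where they concern optimization error.

## 3 PROBLEM SETUP

We observe $n_{\rm sr}=m$ source samples and $n_{\rm tr}=n$ target samples, all independent. For $z\in\{{\rm sr},{\rm tr}\}$,
$$
x\sim\mathcal N(0,\Sigma_z),\qquad y=\langle x,\beta\rangle+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),
$$
where $\varepsilon$ is independent of $x$ and $\Sigma_z$ is a positive definite trace-class operator on $\ell^2$. The loss of an estimator is $\|\Sigma_{\rm tr}^{1/2}(\hat\beta-\beta)\|^2$, and its risk $\mathcal R(\hat\beta)$ is the expected loss.

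**Definition 1.** A *procedure with $p$ returns* has $L=2p+2$ stages. Odd stages belong to the source and even stages to the target. Starting from $v_0=0$, stage $l$ outputs $v_l\in\ell^2$ through a measurable map, and $\hat\beta=v_L$.

- In a *streaming* procedure, each dataset is split in advance into disjoint, possibly empty batches, one for each of its stages. Stage $l$ sees its batch and $v_{l-1}$.
- In a procedure *with memory*, stage $l$ sees the whole dataset of its side and $v_1,\dots,v_{l-1}$.

Each stage of side $z$ must be *equivariant* under the group $\mathcal G_z$ of orthogonal maps commuting with $\Sigma_z$. That is, applying $O\in\mathcal G_z$ to its covariates and input vectors applies $O$ to its output.

Some restriction is needed, since the digits of one vector can encode a whole dataset. Equivariance allows ridge regression, SGD, spectral filters of the empirical or population covariance, and tuning based on inner products. It excludes coordinatewise optimizers such as Adam. Both procedures of Shabanzadeh et al. (2026) are streaming with $p=0$.

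## 4 RISK OF ALTERNATING RIDGE REGRESSION

A *ridge step* with batch $(X,y)$ and penalty $\lambda$ replaces $v$ by
$$
\operatorname*{arg\,min}_{w}\ \|Xw-y\|^2+\lambda\|w-v\|^2 .
$$
Fix integers $p\ge0$, $q\ge1$ and penalties $\lambda_l=\lambda_0\rho^l$. *Alternating ridge* starts at zero and takes $q$ target steps with penalty $\lambda_0$. For $l=1,\dots,2p$, it then takes one step with penalty $\lambda_l$, on the source if $l$ is odd and on the target if $l$ is even. Every step uses a fresh batch, of size $\lfloor m/p\rfloor$ or $\lfloor n/(p+q)\rfloor$ respectively. This is a streaming procedure with $p$ returns whose first stage is idle.

For diagonal covariances, denote the information about coordinate $k$ in each dataset by
$$
S_k=m(\Sigma_{\rm sr})_{kk},\qquad T_k=n(\Sigma_{\rm tr})_{kk}.
$$

**Theorem 1 (Risk of alternating ridge).** *Let both covariances be diagonal with trace at most $\tau$. Suppose $\|\beta\|\le1$, $\lambda_0\ge1$, $\rho\ge2$, and every batch used has at least ten samples. Then, for every $k$,*
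$$
\mathbb E(\hat\beta_k-\beta_k)^2\le C_{\tau,q}(p+1)^{2q+1}\left[\beta_k^2\Big(1\wedge\frac{\lambda_0}{T_k}\Big)^{2q}+\frac{\rho}{S_k+T_k}+\frac1{T_k}\Big(1\wedge\frac{T_k}{\lambda_{2p}}\Big)^2\right]. \tag{2}
$$

The middle term is $\rho$ times the variance of joint training. Noise left by the less informative dataset is removed by the next step on the other one, and the procedure need not know which dataset is which. The proof is in Appendix A.

## 5 SCALING LAWS IN THE NUMBER OF RETURNS

### 5.1 Power-law model

For $x\ge1$, let $\langle x\rangle$ be the largest power of two not exceeding $x$, and put $\Lambda_a=\operatorname{diag}(\langle k\rangle^{-a})$. We take
$$
\Sigma_{\rm tr}=\Lambda_b,\qquad \Sigma_{\rm sr}=U\Lambda_aU^\top,\qquad \Theta=\Big\{\beta:\sum_k\langle k\rangle^{2s-b}\beta_k^2\le1\Big\},
$$
with $U$ orthogonal, $a,b>1$ and $2s>b$. In particular, $\Theta$ lies in the unit ball. For $U=I$, this is an instance of the model of Shabanzadeh et al. (2026). We work in their regime of improved scaling:
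$$
\delta=b-a>1,\qquad m=\lceil n^\gamma\rceil,\qquad 1-\frac{\delta}{1+2s}<\gamma<1 .
$$
Define
$$
\Gamma_{\rm tr}=\frac{2s}{1+2s},\quad \Gamma_{\rm TL}=\frac{\delta-1+\gamma}{\delta},\quad K=\Big(\frac nm\Big)^{1/\delta},\quad G=\frac{n^{1/(1+2s)}}K .
$$
Both $K$ and $G$ grow polynomially in $n$. Moreover, $K/n\asymp n^{-\Gamma_{\rm TL}}$ and $KG^{\kappa_p}/n\asymp n^{-\Gamma_p}$. From now on, $n$ is sufficiently large, and constants depend only on $a,b,s,\gamma$ and the constant $C_0$ below. They never depend on $p$.

### 5.2 Minimax rates

Let $\mathcal R^*(\Sigma_{\rm sr})=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathcal R(\hat\beta)$, where the estimator has unrestricted access to both datasets. The next lemma is a version of the truncation formula of Wu et al. (2026). Appendix B gives a short proof.

**Lemma 1 (Joint minimax risk).** *If $\Sigma_{\rm sr}$ is diagonal, then for every $M\ge1$,*
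$$
V(M)\wedge M^{-2s}\lesssim\mathcal R^*(\Sigma_{\rm sr})\lesssim V(M)+M^{-2s},\qquad V(M):=\frac1n\sum_{k\le M}\frac{T_k}{S_k+T_k}.
$$

For $U=I$ we have $S_k/T_k=(\langle k\rangle/K)^\delta$, so $\mathcal R^*(\Lambda_a)\asymp K/n$. Fix a sufficiently large constant $C_0$ and define
$$
\mathcal C_{\rm all}=\{U\Lambda_aU^\top:\ \mathcal R^*(U\Lambda_aU^\top)\le C_0K/n\}.
$$
These sources have the same spectrum as the aligned one and are, up to a constant, at least as useful in joint training. Let $\mathcal C_{\rm com}$ consist of those that commute with $\Sigma_{\rm tr}$. For either class, set
$$
\mathcal R^{\rm str}_p(\mathcal C)=\sup_{\Sigma_{\rm sr}\in\mathcal C}\ \inf_{\hat\beta}\ \sup_{\beta\in\Theta}\mathcal R(\hat\beta),
$$
with the infimum over streaming procedures with $p$ returns. Define $\mathcal R^{\rm mem}_p$ likewise for procedures with memory. Thus the lower bounds allow the procedure to be tuned to $\Sigma_{\rm sr}$.

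### 5.3 Scaling laws for streaming procedures

**Theorem 2 (Exact exponent).** *Let $q=\lceil s/b\rceil$. There is $c>0$ such that, for $0\le p\le n^c$,*
$$
(p+1)^{-3}\,n^{-\Gamma_p}\ \lesssim\ \mathcal R^{\rm str}_p(\mathcal C_{\rm com})\ \lesssim\ (p+1)^{2q+1}\,n^{-\Gamma_p}.
$$
*The upper bound is attained by alternating ridge, followed by a projection onto leading target eigenspaces. Its tuning is the same for all of $\mathcal C_{\rm com}$. The projection can be omitted when $V(\infty)\lesssim K/n$.*

No fixed number of returns recovers the joint exponent. For $b=6$ and $s=3.6$, the values in the synthetic experiments of Shabanzadeh et al. (2026), one return guarantees about 23% of the gain $\Gamma_{\rm TL}-\Gamma_{\rm tr}$. Four returns guarantee about 54%.

The proof is in Appendix C. For the lower bound, we group coordinates by their source and target eigenvalues and record the weight that the estimator gives to target data in each group. Low risk forces this matrix to be close to a triangular matrix of ones, while each return adds at most one to its rank.

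### 5.4 Scaling laws with memory

**Theorem 3 (Stored checkpoints).** *For every $p\ge0$,*
$$
27^{-p}\,n^{-\Gamma_{3^p-1}}\ \lesssim\ \mathcal R^{\rm mem}_p(\mathcal C_{\rm com})\ \lesssim\ n^{-\Gamma_{2^p-1}}.
$$

In the exponent, $p$ returns with memory are worth between $2^p-1$ and $3^p-1$ streaming returns. The procedure in Appendix D compares $S_k$ with $T_k$ one bit at a time, simultaneously for all $k$. Each side uses its own population covariance, but not the eigenvectors of the other side. The lower bound also covers alternating ridge or SGD with data reuse.

### 5.5 Non-commuting covariances

**Theorem 4 (Polynomial barrier).** *There is $c>0$ such that, for $0\le p\le n^c$,*
$$
(p+1)^{-3}\,n^{-\Gamma_{\rm tr}}\ \lesssim\ \mathcal R^{\rm mem}_p(\mathcal C_{\rm all})\ \le\ \mathcal R^{\rm str}_p(\mathcal C_{\rm all})\ \lesssim\ n^{-\Gamma_{\rm tr}}.
$$

The proof is in Appendix E. Since $\Gamma_{\rm TL}-\Gamma_p\asymp1/(p+1)$, taking logarithms in Theorems 2–4 gives the following.

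**Corollary 1 (Returns needed to match joint training).** *The number of returns needed for worst-case risk $n^{-\Gamma_{\rm TL}}(\log n)^{O(1)}$ is:*

| | Streaming | With memory |
|---|---|---|
| $\mathcal C_{\rm com}$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log\log n)$ |
| $\mathcal C_{\rm all}$ | at least $n^{\Omega(1)}$ | at least $n^{\Omega(1)}$ |

*On $\mathcal C_{\rm com}$, $\lceil\log_2\log n\rceil$ returns with memory give risk $O(n^{-\Gamma_{\rm TL}})$.*

## 6 CONCLUSIONS

The two spectra and the joint minimax rate do not determine how hard it is to use two datasets in sequence. Depending on the eigenvectors, matching joint training takes no returns, nearly logarithmically many, or at least polynomially many. In the commuting case, (1) gives the value of every additional return, and storing checkpoints reduces the number needed exponentially.

**Future directions.** We do not determine the base of the exponential in Theorem 3, or how many returns suffice on $\mathcal C_{\rm all}$. Our proofs use Gaussian designs. The lower bounds also use eigenvalues that are constant on dyadic blocks, and their hard instances depend on $n$ and $p$. It remains open which misalignments occur for learned features.

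## APPENDIX

## A PROOF OF THEOREM 1

We first bound one ridge step and then iterate. Write $\varphi(x,\lambda)=\min\{1/x,\,x/\lambda^2\}$, and note that $\varphi(x,\lambda)\le1/\lambda$.

**Lemma 2 (One ridge step).** *Let a batch of $N\ge10$ samples have covariance $\Sigma=\operatorname{diag}(\xi_k)$ with trace at most $\tau$, and let $\lambda\ge1$. If the error $e=v-\beta$ is independent of the batch, the new error satisfies*
$$
\mathbb E\,e_k'^2\le\Big(1\wedge\frac{C_\tau\lambda}{N\xi_k}\Big)^2\mathbb E\,e_k^2+C_\tau\big(1+\mathbb E\,e^\top\Sigma e\big)\varphi(N\xi_k,\lambda).
$$

*Proof.* Let $c_j\in\mathbb R^N$ be the columns of $X$, and set
$$
A=\lambda I+\sum_{j\ne k}c_jc_j^\top,\qquad Q=c_k^\top A^{-1}c_k,\qquad r=\varepsilon-\sum_{j\ne k}c_je_j .
$$
Since $e'=e+X^\top(XX^\top+\lambda I)^{-1}(\varepsilon-Xe)$, the Sherman–Morrison formula gives
$$
e_k'=\frac{e_k+c_k^\top A^{-1}r}{1+Q}.
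$$
Condition on $e$. The cross term in the square has mean zero, by the symmetry $c_k\mapsto-c_k$.

With $\omega=c_k/\|c_k\|$, Cauchy–Schwarz gives $Q\ge\|c_k\|^2/(\omega^\top A\omega)$. Given $c_k$, the denominator is distributed as $\lambda+\sum_{j\ne k}\xi_jg_j^2$ with standard normal $g_j$. Its $L^4$ norm is at most $\lambda+C\tau\le C_\tau\lambda$. Also $\mathbb E\|c_k\|^{-8}\le C(N\xi_k)^{-4}$, because $N\ge10$. Hence
$$
\|(1+Q)^{-1}\|_{L^4}\le1\wedge\frac{C_\tau\lambda}{N\xi_k}. \tag{3}
$$
This bounds the term containing $e_k^2$. Next, $c_k$ is independent of $(A,r)$ and $A\succeq\lambda I$, so
$$
\mathbb E(c_k^\top A^{-1}r)^4\le3\xi_k^2\lambda^{-4}\,\mathbb E\|r\|^4\le9\xi_k^2\lambda^{-4}N^2(1+e^\top\Sigma e)^2 .
$$
Combine this with (3) by Cauchy–Schwarz, and average over $e$. ∎

*Proof of Theorem 1.* Constants here depend on $\tau$ and $q$. Let $Y=1+\mathbb E\,e^\top(\Sigma_{\rm sr}+\Sigma_{\rm tr})e$. By Lemma 2 and $\varphi\le1/\lambda$, a step multiplies $Y$ by at most $1+C/\lambda$. The reciprocal penalties sum to at most $q+1$, so $Y\le C$ throughout.

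Consider a step on a dataset with information $I\in\{S_k,T_k\}$. Its batch satisfies $I/(C(p+1))\le N\xi_k\le I$, so
$$
\mathbb E\,e_k'^2\le\Big(1\wedge\frac{C(p+1)\lambda}{I}\Big)^2\mathbb E\,e_k^2+C(p+1)\varphi(I,\lambda).
$$
Unroll this recursion, in which all multipliers are at most one.

The initial error $\beta_k^2$ passes through the first $q$ steps, which gives the first term of (2). The steps with penalty $\lambda_{2p}$ give the third term.

Every other step, with penalty $\lambda$, is later followed by a step with penalty $\rho\lambda$ on the other dataset. Call the information of that dataset $I'$. Keeping only the multiplier of this later step, and using $x^2\le x$ on $[0,1]$, the earlier step contributes at most
$$
C(p+1)^2\varphi(I,\lambda)\Big(1\wedge\frac{\rho\lambda}{I'}\Big)\le C(p+1)^2\min\Big\{\frac1I,\frac{\rho}{I'}\Big\}\le\frac{2C(p+1)^2\rho}{S_k+T_k}.
$$
There are at most $2p+q$ such steps, and $3\le2q+1$. This gives the second term. ∎

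## B PROOF OF LEMMA 1

**Upper bound.** Let $u$ be a unit eigenvector of $\Sigma_z$ with eigenvalue $\xi$. For $\beta\in\Theta$ we have $\beta^\top\Sigma_z\beta\le1$, so
$$
\operatorname{Var}(\langle u,x\rangle y)=\xi\,\mathbb Ey^2+\xi^2\langle u,\beta\rangle^2\le3\xi .
$$
Thus
$$
\frac{u^\top X_z^\top y_z}{n_z\xi}\quad\text{has mean }\langle u,\beta\rangle\text{ and variance at most }\frac3{n_z\xi}. \tag{4}
$$
Estimate each coordinate $k\le M$ by (4) from the more informative dataset, and the others by zero. The risk is at most $6V(M)+CM^{-2s}$.

**Lower bound.** Let $\alpha=1\wedge(M^{-2s}/V(M))$. Take $\beta_k=\pm\sqrt{\alpha/(S_k+T_k)}$ for $k\le M$, and $\beta_k=0$ otherwise. These vectors lie in $\Theta$. Two of them that differ in one sign give data laws with Kullback–Leibler divergence $2\alpha\le2$. Under uniform signs, any test of a given sign therefore errs with probability at least $e^{-2}/4$. Assouad's argument (Tsybakov, 2009, Chapter 2) gives risk $\gtrsim\sum_{k\le M}\langle k\rangle^{-b}\beta_k^2=\alpha V(M)$. ∎

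## C PROOF OF THEOREM 2

For an integer $P\ge0$ and $G^{\kappa_P}\le\rho\lesssim G^{\kappa_P}$, define
$$
N=\Big(\frac n{K\rho}\Big)^{1/(2s)},\qquad\lambda_l=nN^{-b}\rho^l\quad(l\in\mathbb Z). \tag{5}
$$
Then $N\ge1$, and
$$
N^{-2s}=\frac{K\rho}n\asymp n^{-\Gamma_P},\qquad\lambda_0\ge K\rho,\qquad(n/\lambda_{2P})^{1/b}\le K\rho. \tag{6}
$$
The second relation uses $2s>b$. The third is equivalent to $G^{1+2s}\le\rho^{1+2s+4sP/b}$, so it is an equality when $\rho=G^{\kappa_P}$.

### C.1 Upper bound

Diagonalize $\Sigma_{\rm sr}$ within the eigenspaces of $\Sigma_{\rm tr}$, which leaves $\Theta$ unchanged. Use (5) with $P=p$ and $\rho=C_1G^{\kappa_P}$, for a large constant $C_1$. Since $N^{-2s}\ge C_1K/n$ and $\mathcal R^*\le C_0K/n$, Lemma 1 forces
$$
V(N)\lesssim K/n. \tag{7}
$$

Run alternating ridge, retain the coordinates with $2\langle k\rangle\le N$, and set the others to zero. The discarded coordinates cost $O(N^{-2s})$. Multiply (2) by $\langle k\rangle^{-b}=T_k/n$ and sum over the retained coordinates.

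- Since $bq\ge s$, we have $(1\wedge\lambda_0/T_k)^{2q}\le(\langle k\rangle/N)^{2s}$. The first term therefore sums to at most $N^{-2s}$.
- The second term sums to at most $\rho V(N)$.
- The third term sums to $O(n^{-1}(n/\lambda_{2p})^{1/b})$.

By (6) and (7), each is $O(K\rho/n)$. Without the projection, the same calculation holds with $V(\infty)$ in place of $V(N)$.

### C.2 Technical lemmas

A *batch* now means the data seen by a stage. A streaming procedure has $L$ batches, and a procedure with memory has two.

We use the following fact (Davidson and Szarek, 2001). For a $d\times r$ standard Gaussian matrix with $d\ge r$, each of the bounds $\sigma_{\max}\le\sqrt d+\sqrt r+t$ and $\sigma_{\min}\ge\sqrt d-\sqrt r-t$ fails with probability at most $e^{-t^2/2}$.

**Lemma 3 (Simulating a batch).** *Let $\beta$ lie in a sum $H$ of eigenspaces of $\Sigma_z$, with $\dim H\le n_z$. Put $Z=\beta+(9n_z\Sigma_z)^{-1/2}g$, with $g$ standard Gaussian on $H$. A batch of side $z$ can be generated from $Z$, up to total variation $e^{-n_z/2}$, by a $\mathcal G_z$-equivariant Markov kernel.*

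*Proof.* Draw the design $X$ independently of $Z$, and let $X_H$ be its restriction to $H$. The matrix $B=X_H(9n_z\Sigma_z)^{-1}X_H^\top$ is invariant under $\mathcal G_z$, and $B\preceq I$ with probability at least $1-e^{-n_z/2}$. On this event, set $y=XZ+(I-B)^{1/2}\varepsilon$ with independent standard Gaussian $\varepsilon$. Given $X$, this has law $\mathcal N(X\beta,I)$. Otherwise set $y=0$. ∎

**Lemma 4 (Form of an equivariant procedure).** *Suppose each batch is generated from its own vector $Z$ by an equivariant kernel, independently given these vectors. Let $Z_l$ be the vector behind the batch of stage $l$. Then the outputs can be realized, with the correct joint law, so that on each eigenspace of the covariance of stage $l$,*
$$
v_l=\sum_{l'<l}A_{ll'}v_{l'}+B_lZ_l+D_lg_l. \tag{8}
$$
*Here $A_{ll'},B_l,D_l$ are random scalars that depend on the eigenspace. The $g_l$ are standard Gaussian sequences, independent of each other and of the $Z$'s. For a streaming procedure, only $l'=l-1$ occurs.*

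*Proof.* Call $Z_l$ and the earlier outputs seen by stage $l$ its *inputs*. We claim that, given all the $Z$'s and $v_1,\dots,v_{l-1}$, the law of the batch of stage $l$ is an equivariant function of its inputs. For a streaming procedure this is immediate, because the batch is fresh.

With memory, we show by induction that the two datasets remain conditionally independent, and that each conditional law is an equivariant function of that side's $Z$ and the outputs so far. A new output is a function of the earlier outputs and one dataset. Revealing it preserves conditional independence and changes only the law of that dataset.

Write that law as $\mu_x$, where $x$ denotes the inputs, and let $\mu_{x,v}$ be a jointly measurable disintegration along the new output $v$. For each $O\in\mathcal G_z$, the family $O^{-1}\mu_{Ox,Ov}$ is another such disintegration. The group $\mathcal G_z$ is a product of finite-dimensional orthogonal groups and hence compact. Averaging over its Haar measure gives an equivariant disintegration, which proves the claim.

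For an eigenspace $E$, let $E'\subseteq E$ be the subspace orthogonal to all inputs. Rotations within the spaces $E'$ fix the inputs, so they preserve the conditional law of $v_l$. We may therefore generate $v_l$ as follows. Draw a vector from its conditional law, and draw an independent $g_l$. Replace the component in each nonzero $E'$ by the vector of the same length pointing along the projection of $g_l$ onto $E'$. The resulting component in $E$ lies in the span of the projections of the inputs and $g_l$, which is (8). ∎

The coefficients in (8) can depend on the Gaussian vectors, so we need a bound that is uniform in the coefficients.

**Lemma 5 (Near-orthogonality).** *Fix $u\in\mathbb R^d$, and let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\mathbb R^d$, with $d\ge Cr$. With probability at least $1-2e^{-cd}$, for all $x\in\mathbb R$ and $y\in\mathbb R^r$,*
$$
\Big\|xu+\sum_iy_ig_i\Big\|^2\ge\tfrac12\big(x^2\|u\|^2+d\|y\|^2\big).
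$$

*Proof.* With this probability, the matrix $F=[g_1,\dots,g_r]$ satisfies $\sigma_{\min}(F)\ge0.9\sqrt d$ and $\|F^\top u\|\le0.1\sqrt d\,\|u\|$. Expand the square. ∎

### C.3 Lower bound

We construct a hard instance for any integer $P\ge p$, since Appendix D also uses it. Take $\rho=G^{\kappa_P}$ in (5). If $\rho<2^{b/2}$, the aligned source already gives the lower bound $\mathcal R^*(\Lambda_a)\gtrsim K\rho/n$. We therefore assume $\rho\ge2^{b/2}$, which implies $P\lesssim\log n$.

**Step 1: The instance.** For a power of two $M$, write $\mathcal B(M)=\{M,\dots,2M-1\}$. Define
$$
N_j=\big\langle(n/\lambda_{2j})^{1/b}\big\rangle\quad(0\le j\le P),\qquad M_i=\big\langle(m/\lambda_{2i-1})^{1/a}\big\rangle\quad(0\le i\le P+1).
$$
Both sequences are strictly decreasing, because $\rho^{2/a}\ge\rho^{2/b}\ge2$. By (6), $m/n=K^{-\delta}$ and $b-1>a$,
$$
N_P\asymp K\rho,\qquad \frac m{\lambda_{2P+1}}=K^a\rho^{b-1}\ge(K\rho)^a,\qquad\frac m{\lambda_{-1}}\le\frac mK .
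$$
Thus all these blocks have size $\gtrsim K\rho$, while $\sum_iM_i\le m$ and $\sum_jN_j\le2N\le n$.

Let $\eta=c_1(P+2)^{-2}$. Choose disjoint *cells* $C_{ij}\subset\mathcal B(N_j)$ with
$$
|C_{ij}|=\begin{cases}\lfloor\eta K\rfloor,&i\le j,\\ \lfloor\eta K\rho\rfloor,&i>j.\end{cases}
$$
For a small constant $c_1$, their total size is at most $N_P\wedge M_{P+1}$.

Define a permutation $\pi$ by sending each $C_{ij}$ into $\mathcal B(M_i)$ and matching the remaining indices in increasing order. Set $(\Sigma_{\rm sr})_{kk}=\langle\pi(k)\rangle^{-a}$. On $C_{ij}$ we then have $S_k\asymp\lambda_{2i-1}$ and $T_k\asymp\lambda_{2j}$. Consequently,
$$
T_k/S_k\gtrsim\rho\quad\text{if }i\le j,\qquad S_k/T_k\gtrsim\rho\quad\text{if }i>j. \tag{9}
$$

The cells use at most $M_{P+1}$ source indices, each at least $M_{P+1}$. Hence $\pi(k)\le2k$ outside the cells. These coordinates contribute $\lesssim n^{-1}\sum_k(1\wedge(K/k)^\delta)\lesssim K/n$ to $V(\infty)$. By (9), each cell contributes $O(\eta K/n)$. So $V(\infty)\lesssim K/n$, with a constant independent of $C_0$, and Lemma 1 gives $\Sigma_{\rm sr}\in\mathcal C_{\rm com}$.

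Finally, fix $\beta$ supported on the cells, with
$$
N_j^{-b}\|\beta|_{C_{ij}}\|^2=\frac{N_j^{-2s}}{(P+2)^2}\ge\frac{K\rho}{n(P+2)^2}.
$$
There are fewer than $(P+2)^2$ cells, so $\beta\in\Theta$.

**Step 2: Low loss forces a triangular weight matrix.** Apply Lemma 3 independently to every batch, with $H$ spanned by the eigenspaces of its side that contain cells. The total variation error is $o(1)$. Then apply Lemma 4.

On $C_{ij}$, the coefficients in (8) depend only on $i$ at source stages and only on $j$ at target stages. Expand $v_l$ on this cell recursively in terms of the $Z$'s and $g$'s. Let $W^{(l)}_{ij}$ be the sum of the coefficients of the target vectors $Z$. Write $W=W^{(L)}$, and let $W'$ be the corresponding sum for the source vectors in $v_L$.

Each cell has polynomial size and involves at most $2L$ independent Gaussian vectors. Lemma 5 therefore holds in all cells with probability $1-o(1)$. Using also Cauchy–Schwarz over the at most $L$ batches, the loss on $C_{ij}$ is at least a constant times
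$$
\frac{\eta K\rho}n(1-W_{ij}-W'_{ij})^2+\frac{|C_{ij}|}{Ln}\Big(W_{ij}^2+\frac{T_k}{S_k}W_{ij}'^2\Big),\qquad k\in C_{ij}.
$$
For $i>j$, this is $\gtrsim\frac{\eta K\rho}{Ln}W_{ij}^2$. For $i\le j$, it is $\gtrsim\frac{\eta K\rho}{Ln}(1-W_{ij})^2$, by (9). With $W^\star_{ij}=\mathbf 1\{i\le j\}$, the total loss is thus
$$
\gtrsim\frac{K\rho}{n(P+1)^3}\,\|W-W^\star\|_F^2. \tag{10}
$$

Define $(\Delta W)_{ij}=W_{ij}-W_{i+1,j}$ for $0\le i,j\le P$. Then $\Delta W^\star=I_{P+1}$ and $\|\Delta\|_{\rm op}\le2$. If $\Delta W$ is singular, then $\|\Delta W-I\|_{\rm op}\ge1$, so $\|W-W^\star\|_F\ge1/2$. Combining this with (10) and the total variation bound,
$$
\operatorname{rank}(\Delta W)\le P\ \text{ always}\quad\Longrightarrow\quad\mathcal R(\hat\beta)\gtrsim(P+1)^{-3}n^{-\Gamma_P}. \tag{11}
$$

**Step 3: The rank bound.** For a streaming procedure, $W^{(1)}=0$. By (8), a source stage maps $W^{(l-1)}$ to $DW^{(l-1)}$, and a target stage maps it to $W^{(l-1)}D+\mathbf 1h^\top$. Here $D$ is diagonal and $h$ is a vector, both depending on the stage.

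There are $p$ target stages before the last, so $\operatorname{rank}W^{(L-1)}\le p$. Since $\Delta\mathbf 1=0$, we get $\operatorname{rank}(\Delta W)\le p$. Apply (11) with $P=p$. ∎

## D PROOF OF THEOREM 3

### D.1 Upper bound

Take $P=2^p-1$, and choose $\rho$, the penalties (5) and the retained coordinates as in Appendix C.1. In particular, (7) holds. Define the $p$-bit integers
$$
i(k)=\#\{1\le r\le P:S_k\ge\lambda_{2r-1}\},\qquad j(k)=\#\{1\le r\le P:T_k\ge\lambda_{2r}\}.
$$
Let $z^{\rm sr}$ be the source estimate (4) on the finitely many coordinates with $i(k)\ge1$. Let $z^{\rm tr}$ be the target estimate (4) on the retained coordinates. Both are zero elsewhere.

On a retained coordinate, our estimator uses $z^{\rm sr}_k$ if $i(k)>j(k)$ and $z^{\rm tr}_k$ otherwise. It is zero on the other coordinates. Since retained coordinates satisfy $T_k\ge\lambda_0$, there are three cases.

- If $i>j$, then $S_k\ge\lambda_{2j+1}\ge T_k/\rho$, so the variance is $O(\rho/(S_k+T_k))$.
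- If $i\le j<P$, then $S_k<\lambda_{2j+1}\le\rho T_k$, which gives the same bound.
- If $j=P$, the coordinate adds at most $3/n$ to the risk. By (6), there are at most $2K\rho$ such coordinates.

The risk is therefore $\lesssim\rho V(N)+K\rho/n+N^{-2s}\lesssim n^{-\Gamma_P}$.

It remains to compute this estimator with $p$ returns. The first stage sends $z^{\rm sr}$, and the target forms $d^{(0)}=z^{\rm sr}-z^{\rm tr}$ on the retained coordinates. Let $i_r(k)$ and $j_r(k)$ be the $r$-th most significant bits of $i(k)$ and $j(k)$.

In return $r$, the target sends $d^{(r-1)}$, and the source replies with the coordinatewise product $w^{(r)}=i_r\,d^{(r-1)}$. The target then computes
$$
d^{(r)}=j_r\,w^{(r)}+(1-j_r)(d^{(r-1)}-w^{(r)}).
$$
By induction, $d^{(r)}$ is $d^{(0)}$ restricted to the coordinates where the first $r$ bits of $i$ and $j$ agree. Hence the target can output
$$
z^{\rm tr}+\sum_{r=1}^p(1-j_r)w^{(r)}=z^{\rm tr}+\mathbf 1\{i>j\}\,d^{(0)},
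$$
which is the required estimator. Each side only applies functions of its own covariance to its input vectors and to $X_z^\top y_z$, so every stage is equivariant.

### D.2 Lower bound

Use Steps 1 and 2 of Appendix C.3 with $P=3^p-1$. Let $\mathcal U_r$ be the span of $\mathbf 1$ and all columns of $W^{(1)},\dots,W^{(2r+1)}$. Let $\mathcal V_r$ be the span of all rows of $W^{(1)},\dots,W^{(2r)}$. Initially, $\dim\mathcal U_0=1$ and $\dim\mathcal V_0=0$.

By (8), the target matrix $W^{(2r)}$ has its columns in $\mathcal U_{r-1}$, and the source matrix $W^{(2r+1)}$ has its rows in $\mathcal V_r$. Row rank equals column rank, so
$$
\dim\mathcal V_r\le\dim\mathcal V_{r-1}+\dim\mathcal U_{r-1},\qquad\dim\mathcal U_r\le\dim\mathcal U_{r-1}+\dim\mathcal V_r .
$$
By induction, both dimensions are at most $3^r$. The columns of $W$ lie in $\mathcal U_p$, which contains $\mathbf 1\in\ker\Delta$. Thus $\operatorname{rank}(\Delta W)\le3^p-1$, and (11) applies. ∎

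## E PROOF OF THEOREM 4

For the upper bound, ignore the source and apply (4) on the target eigenspaces with $\langle k\rangle\le n^{1/(1+2s)}$. The middle inequality holds because a procedure with memory can imitate a streaming one. We now prove the lower bound.

**Step 1: The instance.** Let $N=\langle n^{1/(1+2s)}\rangle$, and let $J>n$ be a power of two, to be taken large. Recall that $L=2p+2$. Choose disjoint sets $C^0,\dots,C^{L-1}\subset\mathcal B(N)$ with
$$
|C^0|=\lfloor K\rfloor,\qquad |C^r|=\lfloor N/(2L)\rfloor\quad(r\ge1).
$$
Give each of their elements $k$ a distinct partner $k'\in\mathcal B(J)$. For $k\in C^r$, let $U$ rotate the plane of the basis vectors $\mathbf e_k,\mathbf e_{k'}$ by the angle
$$
\theta_r=\frac\pi2+\frac{\pi r}L,
$$
and let $U$ fix all other basis vectors. Then $u_k=\cos\theta_r\,\mathbf e_k+\sin\theta_r\,\mathbf e_{k'}$ has source eigenvalue $N^{-a}$. The perpendicular direction in the same plane has source eigenvalue $J^{-a}$.

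**Step 2: The joint rate is preserved.** Estimate the coordinates in $C^0$ from the target by (4), at cost $O(K/n)$.

For $k\in C^r$ with $r\ge1$, estimate $\langle u_k,\beta\rangle$ from the source by (4) and divide by $\cos\theta_r$. Since $|\cos\theta_r|\ge2/L$, these coordinates have total variance cost
$$
\lesssim\frac{L^2N^{1-\delta}}m\asymp\frac Kn\,L^2G^{1-\delta}.
$$
This is $O(K/n)$ when $p\le n^c$ and $c$ is small. Their biases are $\tan\theta_r\,\beta_{k'}$, which cost at most $L^2J^{b-2s}$ in total. This is below $K/n$ for large $J$.

Treat the remaining coordinates $k\le n$ as in Appendix B, and estimate those with $k>n$ by zero. This costs $O(K/n)$. The constants do not depend on $C_0$, so $\Sigma_{\rm sr}\in\mathcal C_{\rm all}$.

**Step 3: The target weight is a polynomial of low degree.** Fix $\beta\in\Theta$ supported on $C^0$, with $N^{-b}\|\beta\|^2=N^{-2s}$. It lies in the source eigenspace of eigenvalue $J^{-a}$. The law of the source data is therefore within Kullback–Leibler divergence $mJ^{-a}/2$ of its law at $\beta=0$. For large $J$, we may replace the source labels by pure noise at total variation cost $o(1)$, and take $Z=0$ for source batches. For target batches, apply Lemma 3 with $H$ spanned by $\mathcal B(N)$. Then apply Lemma 4.

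Consider a plane $(\mathbf e_k,\mathbf e_{k'})$ with $k\in C^r$. At a target stage, each coefficient in (8) acts on it as a diagonal $2\times2$ matrix that does not depend on $r$. At a source stage, it acts as such a matrix conjugated by the rotation through $\theta_r$. The entries of the latter are trigonometric polynomials of degree at most one in $2\theta_r$.

A target vector $Z$ passes through at most $p$ source stages. Hence, in $v_L|_{C^r}$, the coefficients of the target vectors $Z|_{C^r}$ sum to $w(\theta_r)$, where
$$
w(\theta)=\sum_{|h|\le p}\hat w_h\,e^{2\mathrm ih\theta}
$$
is real and has random coefficients that do not depend on $r$. Since $L/2=p+1$, orthogonality of the discrete Fourier characters gives
$$
\sum_{r=0}^{L-1}(-1)^rw(\theta_r)=0. \tag{12}
$$

**Step 4: Conclusion.** On each $C^r$, the output is a combination of $\beta|_{C^r}$ and at most $3L$ independent standard Gaussian vectors. These are the noises in the target $Z$'s and the restrictions of the $g_l$ to $C^r$ and to its partner set. For small $c$, Lemma 5 holds on all the sets $C^r$ with probability $1-o(1)$. As in Appendix C.3, the loss is then
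$$
\gtrsim N^{-2s}\big(1-w(\theta_0)\big)^2+\frac N{L^2n}\sum_{r\ge1}w(\theta_r)^2 .
$$
If $w(\theta_0)\le1/2$, the first term is at least $N^{-2s}/4$. Otherwise, (12) and Cauchy–Schwarz give $\sum_{r\ge1}w(\theta_r)^2\ge1/(4L)$. Since $N^{-2s}\asymp N/n\asymp n^{-\Gamma_{\rm tr}}$, the loss is $\gtrsim L^{-3}n^{-\Gamma_{\rm tr}}$ with probability $1-o(1)$. The same holds for the original data by the total variation bounds, and taking expectations completes the proof. ∎
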